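\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\begin{center}
{\Large\bf Attainable rates of normal convergence for filtered\\[1mm] Hermite variations of stationary Gaussian processes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract:} We ask how far a finite linear filter can accelerate the central limit theorem for the Hermite variation of a stationary Gaussian sequence, standardized by its exact mean and variance. Fix an even degree $q\geq4$. Under two regularity conditions on the spectrum, we construct for every integer $k\geq1$ a finite filter after which the total variation distance to the normal law is asymptotic to $cn^{-k/2}$, with $c>0$. The filter depends on the law of the sequence, but not on the sample size $n$. The result applies to fractional Ornstein-Uhlenbeck processes of every Hurst index. Conversely, no other rate occurs when the covariance decays exponentially, and $k\leq C_q\ell^{3/4}$ when the covariance of the filtered sequence vanishes from lag $\ell$ on.

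\medskip\noindent{\bf Key words:} Hermite variations; stationary Gaussian processes; linear filters; total variation distance; cumulants; fractional Ornstein-Uhlenbeck processes.}

\section{Introduction}

Several moment estimators for equations driven by fractional noise are built from the Hermite variation
\[
Q_{q,n}(Z)=\frac1n\sum_{i=0}^{n-1}H_q(Z_i),
\]
where $q$ is even, $H_q$ is the monic Hermite polynomial, and $Z$ is a stationary Gaussian sequence whose variance contains the parameter. The asymptotic normality of such averages goes back to \cite{BM}. Three lines of work bear on the speed of this convergence.

\begin{itemize}
\item \emph{Berry-Esseen bounds.} When $Z$ has unit variance, $Q_{q,n}(Z)$ lies in one Wiener chaos, and its distance to the normal law is governed by its third and fourth cumulants \cite{BBNP,NP}. For other variances several chaoses are present. For summable covariances, Es-Sebaiy and Viens \cite{EV1} obtained the rate $n^{-1/4}$ in general and $n^{-1/2}$ for $q=2$. The bound $n^{-1/2}$ is now known for much more general functions \cite{NPY,NZ}.

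\item \emph{Filtering.} Finite filters are a standard way to shorten the memory of a Gaussian sequence \cite{IL}. Section 3.5 of \cite{EV1} proposes that they do much more. It states that, for covariances of order $|i|^{2H-2}$, taking $p\geq2$ differences gives the rate $n^{2H-2p-1/2}$, with the polynomial $H_q$ unchanged. That bound does not hold for differences (see Section \ref{s:fou}). The later version \cite{EV2} has instead the two-sided rate $n^{-1/2}$ in the quadratic case.

\item \emph{Edgeworth expansions.} Expansions of any order are available for weakly dependent sums \cite{GH} and on Wiener space \cite{TY,MPS}, most recently for finite sums of chaoses \cite{Ma}. They reduce faster rates to the vanishing of cumulants. They do not say whether the cumulants of a given variation can vanish.
\end{itemize}

The purpose of this paper is to decide whether some other finite filter can achieve what was proposed for differences. Say that a variation has \emph{order $k$} if, after standardization, its total variation distance to the normal law is asymptotic to $cn^{-k/2}$ for some $c>0$. For a fixed even $q\geq4$ we prove the following.

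\begin{enumerate}
\item If $Z$ satisfies the spectral conditions (H1) and (H2) of Section 2, then every order $k\geq1$ is attained by $Q_{q,n}$ after a suitable finite filter (Theorem \ref{t:main}).
\item If the covariance decays exponentially, then the variation always has a finite integer order (Theorem \ref{t:lower}). For such sequences the rates attainable by finite filters are therefore exactly $n^{-1/2},n^{-1},n^{-3/2},\dots$
\item If the covariance of the filtered sequence vanishes from lag $\ell$ on, the order is at most $C_q\ell^{3/4}$ (Theorem \ref{t:length}). Thus, for filtered white noise, the exponent cannot grow linearly with the length of the filter.
\end{enumerate}

The first statement covers the three Ornstein-Uhlenbeck models of \cite{EV1}, started at zero (Section 4). We know of no earlier example of a fixed nonlinear polynomial whose variations reach every polynomial rate. For independent summands, fast rates are obtained by matching the moments of one summand. Here the law of one summand has a single free parameter, so the cancellation has to come from the dependence. Our filter depends on the law of $Z$, and we give no upper bound for its length or for the constant $c$.

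The construction is guided by the following picture. When the spectrum of $Z$ is split into many narrow bands, $Q_{q,n}(Z)$ behaves like a multiple of $(\hat v_n-1)^{q/2}$, where $\hat v_n$ is the empirical variance. It is classical to choose a transformation that makes a chi-square statistic nearly normal \cite{WH}. Here the transformation is imposed, and we choose the spectrum instead. The moments required of the spectral density turn out to be, asymptotically, of Fuss-Catalan type, which is why a nonnegative density with these moments exists. A small oscillating perturbation of the spectrum then removes the contributions of the two ends of the sample.

\section{Elements of Gaussian analysis and cumulants}

Throughout, $N\sim\mathcal N(0,1)$, $\kappa_j$ denotes the $j$th cumulant, and $d_{TV}$ is the total variation distance. Stationary Gaussian sequences are real, centered and not identically zero. For such a sequence $Z$ we write $r_Z(i)=E[Z_0Z_i]$. Its spectral density, when it exists, is normalized by $r_Z(i)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\ii i\lambda}s_Z(\lambda)\,d\lambda$. Put
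\[
[r]_M=\sum_{i\in\Z}(1+|i|)^M|r(i)|.
\]
A \emph{filter} is a nonzero real polynomial $a(z)=\sum_pa_pz^p$. It acts by $Z^a_i=\sum_pa_pZ_{i+p}$, so that $s_{Z^a}(\lambda)=|a(e^{\ii\lambda})|^2s_Z(\lambda)$. We use two conditions, both preserved by filtering.
\begin{description}
\item[(H1)] $Z$ has a spectral density, and $s_Z(\lambda)\geq|c(e^{\ii\lambda})|^2$ for some filter $c$.
\item[(H2)] For every $M$ there is a filter $c$ such that $[r_{Z^c}]_M<\infty$.
\end{description}
Both hold if $r_Z$ decays exponentially. Indeed, $s_Z$ is then analytic and even, so it has finitely many zeros, each of finite order. In (H1) one takes a small multiple of a real polynomial vanishing to high order at the corresponding points of the circle.

Let $f$ be a real even polynomial of degree $q\geq2$, with leading coefficient $f_q$. Define
\[
P(v)=Ef(\sqrt v\,N),\qquad S_n=\sum_{i=0}^{n-1}\big(f(Z_i)-Ef(Z_0)\big),\qquad F_n(f,Z)=\frac{S_n}{\sqrt{E[S_n^2]}}.
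\]
The function $P$ is a polynomial of degree $q/2$. The pair $(f,Z)$ has \emph{order $k$} if
\[
\lim_{n\to\infty}n^{k/2}\,d_{TV}\big(F_n(f,Z),N\big)\ \text{ exists and lies in }(0,\infty).
\]

For $j\geq2$, let $\mathcal G_j$ be the set of connected loopless multigraphs on $\{1,\dots,j\}$ whose degrees $d_u$ are even and at most $q$. For $G\in\mathcal G_j$, with edge set $E(G)$ and edge multiplicities $m_{uu'}$, set
\[
w_G(v)=\frac{\prod_u2^{d_u/2}P^{(d_u/2)}(v)}{\prod_{u<u'}m_{uu'}!}.
\]
The heat equation gives $Ef^{(2l)}(\sqrt vN)=2^lP^{(l)}(v)$. Hence the diagram formula \cite{PT} for the joint cumulant of $f(Z_{x_1}),\dots,f(Z_{x_j})$ reads, with $r=r_Z$,
\begin{equation}\label{e:diag}
K_j(x)=\sum_{G\in\mathcal G_j}w_G(r(0))\prod_{\{u,u'\}\in E(G)}r(x_u-x_{u'}).
\end{equation}
Write $\Delta(x)=\max_ux_u-\min_ux_u$. Sums over $x$ always run over $x\in\Z^j$ with $x_1=0$. Summing along a spanning tree, and bounding the other edges by their supremum, gives for even sequences $r_e$
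\begin{equation}\label{e:tree}
\sum_x(1+\Delta(x))^M\prod_{e=\{u,u'\}\in E(G)}|r_e(x_u-x_{u'})|\leq\prod_e[r_e]_M.
\end{equation}
Since $|E(G)|\leq qj/2$ and $|\mathcal G_j|\leq j^{qj}$, we obtain, when $[r]_M<\infty$,
\begin{equation}\label{e:growth}
\sum_x(1+\Delta(x))^M|K_j(x)|\leq(Cj)^{qj},
\end{equation}
with $C$ independent of $j$. If $\sum_ie^{\varepsilon|i|}|r(i)|<\infty$, the same bound holds with the weight $e^{\varepsilon\Delta(x)}$.

When $[r]_1<\infty$, define the \emph{bulk} and \emph{boundary} coefficients
\[
A_j=A_j(r)=\sum_xK_j(x),\qquad B_j=B_j(r)=\sum_x\Delta(x)K_j(x).
\]
By (\ref{e:tree}) they are Lipschitz functions of $r$ on bounded sets for the norm $[\,\cdot\,]_1$. By (\ref{e:diag}), $A_2>0$. A configuration $x$ has $(n-\Delta(x))_+$ translates in $\{0,\dots,n-1\}^j$, so
\begin{equation}\label{e:cum}
\kappa_j(S_n)=nA_j-B_j+\sum_x(\Delta(x)-n)_+K_j(x).
\end{equation}

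The next lemma is an Edgeworth estimate of a familiar kind. We prove it for completeness, using a conditional Cram\'er condition as in \cite{GH} and the method of cumulants \cite{SS}.

\begin{lemma}\label{l:edge}
Let $k\geq1$, and let $Z$ satisfy {\rm(H1)} and $[r_Z]_k<\infty$. Assume that $A_j=0$ for $3\leq j\leq k+1$ and $B_j=0$ for $3\leq j\leq k-1$. Then
\[
n^{k/2}d_{TV}\big(F_n(f,Z),N\big)\longrightarrow\frac12E\big|c_{k+2}H_{k+2}(N)+c_kH_k(N)\big|,
\]
where
\[
c_{k+2}=\frac{A_{k+2}}{(k+2)!\,A_2^{(k+2)/2}},\qquad c_k=-\frac{B_k}{k!\,A_2^{k/2}}\ \text{ if }k\geq3,\qquad c_k=0\ \text{ if }k\leq2.
\]
\end{lemma}

\begin{proof}
Write $F_n=F_n(f,Z)$. We call a quantity negligible if it is $O(n^{-M})$ for every $M$.

\emph{Large frequencies.} Let $b$ be a filter as in (H1), of degree $\ell$. In law, $Z=\xi^b+Z'$, where $\xi$ is standard white noise and $Z'$ is an independent Gaussian sequence. Condition on $Z'$ and on all $\xi_i$ with $i\notin(\ell+1)\Z$. Then $S_n$ is a sum of independent polynomials, one in each remaining variable $\xi_i$. At least $n/(\ell+1)-2$ of them have degree $q$ and leading coefficient $f_q\sum_pb_p^q\neq0$.

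Let $\chi$ be the characteristic function of one of these terms. Van der Corput's lemma \cite[Chapter VIII]{St} gives $|\chi(t)|\leq C|t|^{-1/q}$, uniformly in the lower coefficients. Iterating the inequality $1-|\chi(2t)|^2\leq4(1-|\chi(t)|^2)$ then gives $1-|\chi(t)|^2\geq ct^2$ on any fixed bounded interval. Thus $|\chi(t)|\leq(1+t^2)^{-c}$ for all $t$, with a uniform $c>0$. For large $n$ it follows that
\[
|Ee^{\ii tF_n}|\leq(1+ct^2/n)^{-cn}.
\]
The integral of this bound over $|t|\geq\log n$ is negligible.

\emph{Small frequencies.} Let $D=2\lceil\log^3n\rceil$ and $\Psi(z)=\exp\big(\sum_{j=2}^D\kappa_j(F_n)z^j/j!\big)$. For fixed $j$, the last term in (\ref{e:cum}) is $O(n^{1-k})$. Hence
\[
\kappa_j(F_n)/j!=c_jn^{-k/2}+O(n^{-(k+1)/2}),\qquad3\leq j\leq k+2,
\]
where $c_j=0$ for $j\notin\{k,k+2\}$. For $k+3\leq j\leq D$, (\ref{e:growth}) gives $|\kappa_j(F_n)|\leq(Cj)^{qj}n^{1-j/2}$. Therefore, uniformly for $|z|\leq\sqrt D$,
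\begin{equation}\label{e:psi}
\Psi(z)=e^{z^2/2}\Big(1+n^{-k/2}(c_{k+2}z^{k+2}+c_kz^k)+O\big(n^{-(k+1)/2}\log^Cn\big)\Big).
\end{equation}
The Taylor coefficients $\psi_j$ of $\Psi$ equal $E[F_n^j]/j!$ for $j\leq D$. By Cauchy's estimate, $|\psi_j|\leq2e^{D/2}D^{-j/2}$ for all $j$. Since $D$ is even, for $|t|\leq\log n$ we get
\[
|Ee^{\ii tF_n}-\Psi(\ii t)|\leq|\psi_D||t|^D+\sum_{j\geq D}|\psi_j||t|^j\leq6\,(et^2/D)^{D/2},
\]
which is negligible.

By Fourier inversion and (\ref{e:psi}), $F_n$ has a density equal to
\[
\frac{e^{-y^2/2}}{\sqrt{2\pi}}\Big(1+n^{-k/2}\big(c_{k+2}H_{k+2}(y)+c_kH_k(y)\big)\Big)+O\big(n^{-(k+1)/2}\log^Cn\big),
\]
uniformly in $y$. The error term contributes $o(n^{-k/2})$ on $|y|\leq n^{1/4}$. The mass outside this interval is negligible, because every moment of $F_n$ is bounded in $n$.
\end{proof}

\section{General context}

\subsection{Central limit theorem with a prescribed rate}

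\begin{theorem}\label{t:main}
Let $f$ be a nonconstant even polynomial such that $P'(v_0)=0$ for some $v_0>0$. Let $Z$ satisfy {\rm(H1)} and {\rm(H2)}. Then for every integer $k\geq1$ there is a filter $a$ such that $(f,Z^a)$ has order $k$ and $P'(r_{Z^a}(0))\neq0$.
\end{theorem}

The hypothesis on $f$ holds for $H_q$ with $v_0=1$, for every even $q\geq4$. The last property says that the centered summands have Hermite rank two, so that their mean responds to first order to a change of variance.

Fix $J=k+2$. We shall make $A_3,\dots,A_{J-1}$ and $B_3,\dots,B_J$ vanish while $A_J\neq0$. We first solve these equations in a limiting model, in a way that is stable under perturbation.

A \emph{profile} is an even nonnegative function $g\in C_c^\infty(\R)$. A family of functions is called \emph{continuous} if the supports lie in a fixed compact set and the dependence on the parameter is continuous in every $C^m$ norm. Put
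\[
\check g(t)=\frac1{2\pi}\int e^{\ii t\xi}g(\xi)\,d\xi,\qquad\mu_l(g)=\frac1{2\pi}\int g(\xi)^l\,d\xi.
\]
For $G\in\mathcal G_j$, integrating over $t\in\R^j$ with $t_1=0$, put
\[
I_G(g)=\int\prod_{E(G)}\check g(t_u-t_{u'})\,dt,\qquad\widetilde I_G(g)=\int\Delta(t)\prod_{E(G)}\check g(t_u-t_{u'})\,dt.
\]
The graph $G$ is a \emph{cactus} if every edge lies on exactly one cycle, a double edge being a cycle of length $2$. The cycles $C$ of a cactus are glued at vertices in a tree-like way. Integrating them out one at a time gives
\begin{equation}\label{e:cactus}
I_G(g)=\prod_C\mu_{|C|}(g),\qquad\sum_C(|C|-1)=j-1.
\end{equation}
The limiting model is defined by the following sums over the cacti in $\mathcal G_j$:
\[
\alpha_j(g)=\sum_{G\text{ cactus}}w_G(\mu_1(g))\,I_G(g),\qquad\beta_j(g)=\sum_{G\text{ cactus}}w_G(\mu_1(g))\,\widetilde I_G(g).
\]
By (\ref{e:cactus}), $\alpha_j$ is a polynomial in $\mu_1,\dots,\mu_j$, which we also denote by $\alpha_j(\mu)$.

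The dominance of cacti is well known for vector models with many components \cite{MZ}. In the next lemma, frequency bands play the role of the components.

\begin{lemma}\label{l:bands}
Let $(g_\vartheta)$ be a continuous family of profiles indexed by a compact set. Let $I\subset(0,\pi)$ be an open interval and let $\varepsilon>0$. There exist $R,L\geq1$ and $\lambda_1,\dots,\lambda_R\in I$ such that the sequences
\[
r_\vartheta(i)=\check g_\vartheta(i/L)\,\frac1R\sum_{p=1}^R\cos(\lambda_pi)
\]
are covariances with the following properties. Their spectral densities form a continuous family supported in a compact subset of $I\cup(-I)$. For all $\vartheta$ and $3\leq j\leq J$,
\[
\Big|\Big(\frac{2R}L\Big)^{j-1}A_j(r_\vartheta)-\alpha_j(g_\vartheta)\Big|+\Big|\frac1L\Big(\frac{2R}L\Big)^{j-1}B_j(r_\vartheta)-\beta_j(g_\vartheta)\Big|\leq\varepsilon.
\]
\end{lemma}

\begin{proof}
Given $R$, choose the $\lambda_p\in I$ so that $\pi,\lambda_1,\dots,\lambda_R$ are linearly independent over $\mathbb Q$. We have $r_\vartheta(0)=\mu_1(g_\vartheta)$. For large $L$ the spectral density of $r_\vartheta$ is
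\[
\frac L{2R}\sum_{p=1}^R\big(g_\vartheta(L(\lambda-\lambda_p))+g_\vartheta(L(\lambda+\lambda_p))\big),
\]
which has the required support.

Fix $G\in\mathcal G_j$ and write $E=E(G)$. In (\ref{e:diag}), expand every cosine into exponentials. A term of the expansion assigns to each edge a colour $p$ and a direction. Its contribution is
\[
(2R)^{-|E|}\sum_x\Phi(x/L)\,e^{\ii\langle\zeta,x\rangle},\qquad\Phi(t)=\prod_E\check g_\vartheta(t_u-t_{u'}),
\]
where $\zeta_u=\sum_p\lambda_p(\mathrm{out}_p(u)-\mathrm{in}_p(u))$, and $\mathrm{out}_p$, $\mathrm{in}_p$ are the out-degree and in-degree in colour $p$.

Since $G$ is connected, $\Phi$ and $\Delta\cdot\Phi$ decay rapidly together with their gradients, uniformly in $\vartheta$. As $L\to\infty$, the sum $L^{1-j}\sum_x\Phi(x/L)e^{\ii\langle\zeta,x\rangle}$ tends to $I_G(g_\vartheta)$ if $\zeta_2,\dots,\zeta_j\in2\pi\Z$. Otherwise it is $O(1/L)$, by one summation by parts. The same holds for $\Delta\cdot\Phi$ and $\widetilde I_G$.

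By rational independence, the first case occurs exactly when every colour has equal in- and out-degrees at every vertex. Let $n_G$ be the number of these balanced assignments, and put $\pi_G=(2R)^{j-1-|E|}n_G$. Uniformly in $\vartheta$, the two rescaled coefficients in the statement converge to $\sum_G\pi_Gw_GI_G$ and $\sum_G\pi_Gw_G\widetilde I_G$.

A balanced assignment splits $E$ into directed cycles, each of one colour. A partition of $E$ into $c$ cycles produces $(2R)^c$ balanced assignments. Edge-disjoint cycles are independent in the cycle space of $G$ over $\Z/2\Z$, so $c\leq|E|-j+1$. If equality holds, they span this space. Every cycle of $G$ is then a union of them, hence one of them, and $G$ is a cactus. Conversely, a cactus has a unique partition into cycles, and it has $|E|-j+1$ parts. Thus $\pi_G=1$ for cacti and $\pi_G=O(1/R)$ for the other graphs. It remains to take $R$ large, and then $L$ large.
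\end{proof}

The equations $\alpha_j=0$ have an explicit formal solution.

\begin{lemma}\label{l:formal}
Suppose that $P'(v)\neq0$, and let $\gamma>0$. Set
\[
U(x)=\big(P(v+x)-P(v)\big)P'(v+x).
\]
Let $\mu_1=v$, and let $\sum_{l\geq2}\mu_lz^{l-1}$ be the compositional inverse of $U/\gamma$. Then $\alpha_j(\mu)=0$ for every $j\geq3$.
\end{lemma}

\begin{proof}
The inverse exists because $U(0)=0$ and $U'(0)=P'(v)^2$. In the weight $w_GI_G$ of a cactus, a vertex lying on $d$ cycles carries the factor $P^{(d)}(v)$. This factor vanishes for $d>q/2$, so the restriction on degrees can be ignored. A cycle of length $l\geq3$ carries $2^l\mu_l$, and a cycle of length $2$ carries $2\mu_2$. The cycles on a given set of $l\geq2$ vertices therefore have total weight $2^{l-1}(l-1)!\,\mu_l$.

Let $\tau=\tau(t)$ be the exponential generating function of rooted cacti, including the single vertex, in which a root lying on $d$ cycles carries $P^{(d+1)}(v)$ instead. One cycle through a given root, together with the cacti attached to its other vertices, has generating function
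\[
W(\tau)=\sum_{l\geq2}2^{l-1}(l-1)!\,\mu_l\frac{\tau^{l-1}}{(l-1)!}=\sum_{l\geq2}\mu_l(2\tau)^{l-1}.
\]
Summing over the number of cycles through the root gives the formal identities
\[
\tau=t\,P'(v+W(\tau)),\qquad\sum_{j\geq2}\alpha_j(\mu)\frac{t^{j-1}}{(j-1)!}=P(v+W(\tau))-P(v).
\]
By the choice of $\mu$, $U(W(\tau))=2\gamma\tau$. The last series is thus $2\gamma\tau/P'(v+W(\tau))=2\gamma t$.
\end{proof}

We must show that finitely many of these numbers $\mu_l$ can be the moments of a profile. This rests on the positivity of a sequence of Fuss-Catalan type. Results of this kind are proved in \cite{Ml}, and a similar trigonometric parametrization appears in \cite{HM}. We give a direct proof of the case we need.

\begin{lemma}\label{l:pos}
Let $m\geq2$, and let $\sum_{l\geq1}e_lz^l$ be the compositional inverse of
\[
U_0(x)=(1-x)^{m-1}-(1-x)^{2m-1}.
\]
If $Q(x)=\sum_{l\geq1}c_lx^{l-1}$ is a nonzero polynomial that is nonnegative on $[0,\infty)$, then $\sum_lc_le_l>0$.
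\end{lemma}

\begin{proof}
Put $V(y)=y^{m-1}-y^{2m-1}$. Lagrange inversion gives
\[
le_l=\operatorname{Res}_{x=0}U_0(x)^{-l}=-\operatorname{Res}_{y=1}V(y)^{-l}.
\]
Consider the curve
\[
\Gamma:\quad y=\varrho(\varphi)e^{\ii\varphi},\qquad\varrho(\varphi)^m=\frac{\sin((m-1)\varphi)}{\sin((2m-1)\varphi)},\qquad|\varphi|<\frac\pi{2m-1}.
\]
On $\Gamma$ the imaginary part of $V$ vanishes, and
\[
V(y)=\varrho^{m-1}\frac{\sin(m\varphi)}{\sin((2m-1)\varphi)}>0.
\]
Since $u\cot u$ decreases on $(0,\pi)$, $\varrho$ increases with $|\varphi|$. Hence $\operatorname{Im}y$ increases from $-\infty$ to $\infty$ along $\Gamma$.

As $\varrho(0)<1$, the only zero of $V$ in the region $\{|\arg y|<\pi/(2m-1),\ |y|>\varrho(\arg y)\}$ is $y=1$. This region lies to the right of $\Gamma$, and $V^{-l}=O(|y|^{-3})$ at infinity. The residue theorem gives $le_l=\frac1{2\pi\ii}\int_\Gamma V^{-l}dy$. Taking real parts, we obtain $le_l=\frac1{2\pi}\int_\Gamma V^{-l}\,d(\operatorname{Im}y)$. Therefore
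\[
\sum_lc_le_l=\frac1{2\pi}\int_\Gamma\Big(\int_0^{1/V(y)}Q(x)\,dx\Big)\,d(\operatorname{Im}y)>0.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:bulk}
Let $f$ be as in Theorem \ref{t:main}. There is $\mu^*\in\R^J$ such that $\mu_1^*>0$, $P'(\mu_1^*)\neq0$ and $\alpha_j(\mu^*)=0$ for $3\leq j\leq J$, with the following property. For $\mu$ in a neighbourhood of $\mu^*$ there is a continuous family of profiles $g^\mu$ satisfying $\mu_l(g^\mu)=\mu_l$ for $1\leq l\leq J$.
\end{lemma}

\begin{proof}
Write $P(v_0+u)-P(v_0)=bu^m+O(u^{m+1})$ with $b\neq0$ and $m\geq2$. For small $\delta>0$, apply Lemma \ref{l:formal} with $v=v_0-\delta$ and $\gamma=mb^2\delta^{2m-1}$. As $\delta\to0$, the polynomial $U(\delta x)/\gamma$ converges coefficientwise to
\[
\big((x-1)^m-(-1)^m\big)(x-1)^{m-1}=U_0(x).
\]
The coefficients $e_l^\delta$ of its compositional inverse therefore converge to $e_l$. The vector
\[
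\mu^*=\delta\,\big(v/\delta,\ e_1^\delta,\dots,e_{J-1}^\delta\big)
\]
satisfies $\alpha_j(\mu^*)=0$ for $3\leq j\leq J$.

Let $\mathcal C$ be the set of vectors $(\mu_1(g),\dots,\mu_J(g))$, where $g$ is a profile vanishing near $0$. Given finitely many such profiles $g_p$ and numbers $t_p>0$, consider
\begin{equation}\label{e:glue}
g(\xi)=\sum_pg_p\big((|\xi|-\xi_p)_+/t_p\big),
\end{equation}
where the $\xi_p\geq0$ are so far apart that the summands have disjoint supports. Then $\mu_l(g)=\sum_pt_p\mu_l(g_p)$, so $\mathcal C$ is a convex cone. Approximating multiples of indicator functions shows that its closure contains $(x,x^2,\dots,x^J)$ for all $x\geq0$.

We claim that $\mu^*$ is interior to $\mathcal C$ for small $\delta$. If not, then along a sequence $\delta\to0$ there are unit vectors $c^\delta$ with $\langle c^\delta,\cdot\rangle\geq0$ on $\mathcal C$ and $\langle c^\delta,\mu^*\rangle\leq0$. Thus
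\[
\sum_{l=1}^Jc_l^\delta x^{l-1}\geq0\ \text{ on }[0,\infty),\qquad c_1^\delta\frac v\delta+\sum_{l=2}^Jc_l^\delta e_{l-1}^\delta\leq0.
\]
The first inequality gives $c_1^\delta\geq0$, and the second then gives $c_1^\delta=O(\delta)$. Let $c$ be a limit point of $c^\delta$. Then $c_1=0$, the polynomial $\sum_{l\geq2}c_lx^{l-2}$ is nonzero and nonnegative on $[0,\infty)$, and $\sum_{l\geq2}c_le_{l-1}\leq0$. This contradicts Lemma \ref{l:pos}.

Fix such a small $\delta$. The nonzero interior point $\mu^*$ is the average of $J$ linearly independent vectors of $\mathcal C$. Every $\mu$ near $\mu^*$ has positive coordinates $t_p(\mu)$ in this basis. Formula (\ref{e:glue}), with fixed $\xi_p$, defines $g^\mu$.
\end{proof}

Cancelling the bulk coefficients is not enough: by (\ref{e:cum}), a nonzero $B_3$ leaves a third cumulant of order $n^{-3/2}$. To adjust the boundary coefficients, we add to the covariance a weak echo at a long lag.

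\begin{lemma}\label{l:echo}
Let $g$ be a profile, and let $h\in C_c^\infty(\R)$ be real and even, with support in $\{g>0\}$. For large $T$,
\[
g_T(\xi)=g(\xi)+2T^{-1/2}h(\xi)\cos(T\xi)
\]
is a profile. As $T\to\infty$, we have $\mu_l(g_T)\to\mu_l(g)$, $\alpha_j(g_T)\to\alpha_j(g)$ and
\[
\beta_j(g_T)\longrightarrow\beta_j(g)+\sum_{l=2}^j\nu_l(g,h)\frac{\partial\alpha_j}{\partial\mu_l}(\mu(g)),\qquad\nu_l(g,h):=\frac{l(l-1)}{2\pi}\int g^{l-2}h^2.
\]
These statements hold uniformly over continuous families $(g,h)$ with compact parameter set, provided $g$ is uniformly bounded below on the support of $h$.
\end{lemma}

\begin{proof}
Only the limit of $\beta_j$ needs an argument. We have
\[
\check g_T(t)=\check g(t)+T^{-1/2}\big(\check h(t-T)+\check h(t+T)\big).
\]
Fix a cactus $G$, orient each of its cycles, and expand $\widetilde I_G(g_T)$. In each term, a number $d$ of edges carry a factor $T^{-1/2}\check h(\cdot\pm T)$. Integration along a spanning tree bounds the term by $CT^{1-d/2}$. The terms with $d\geq3$ thus tend to zero, and the term with $d=0$ is $\widetilde I_G(g)$.

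Suppose that the shifts along some cycle do not add up to zero. Then, at every point of integration, some factor on this cycle has an argument of modulus at least $T/j$. By rapid decay, the term is $O(T^{-M})$ for every $M$. This disposes of $d=1$. For $d=2$, it leaves the terms with two opposite shifts on the same cycle. A cycle of length $l$ gives $l(l-1)$ such terms.

In such a term, removing the two shifted edges cuts $G$ into two parts. Translate by $\pm T$ the part that does not contain the vertex $1$. This removes both shifts, and it replaces $\Delta(t)$ by $T+O(\Delta(t))$. The term therefore converges to the product in (\ref{e:cactus}), with the factor of this cycle replaced by $\frac1{2\pi}\int g^{l-2}h^2$. Summing over cycles and cacti gives the stated limit. The estimates involve only finitely many Schwartz seminorms of $\check g$ and $\check h$, which gives the uniformity.
\end{proof}

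The vector $\nu(g,h)$ involves $h^2$, so it is confined to a cone. The homogeneity of $\alpha_j$ allows us to get around this constraint.

\begin{lemma}\label{l:family}
Let $f$ be as in Theorem \ref{t:main}. There exist $\eta>0$ and a continuous family of profiles $g_\vartheta$, indexed by the ball $\mathbb B=\{\vartheta\in\R^{2(J-2)}:|\vartheta|\leq\eta\}$, such that $P'(\mu_1(g_\vartheta))\neq0$ and
\[
\big|(\alpha_3,\dots,\alpha_J,\beta_3,\dots,\beta_J)(g_\vartheta)-\vartheta\big|\leq\eta/4\qquad\text{for all }\vartheta\in\mathbb B.
\]
\end{lemma}

\begin{proof}
Take $\mu^*$ and $g^\mu$ from Lemma \ref{l:bulk}, and put $v=\mu_1^*$ and $g^*=g^{\mu^*}$. Let $\nu^*=((l-1)\mu_l^*)_{2\leq l\leq J}$. The second identity in (\ref{e:cactus}) gives
\begin{equation}\label{e:euler}
\sum_{l=2}^j\nu_l^*\frac{\partial\alpha_j}{\partial\mu_l}(\mu^*)=(j-1)\alpha_j(\mu^*)=0,\qquad3\leq j\leq J.
\end{equation}

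We first show that $\nu^*$ is interior to the cone produced by echoes. The measure $\frac1{2\pi}x\operatorname{Leb}\{g^*>x\}\,dx$ has a positive density on $(0,\max g^*)$, and its moment of order $l-2$ is $\mu_l^*/l$. Gaussian quadrature provides distinct nodes $x_1,\dots,x_{J-1}$ in this interval and weights $\omega_p>0$ such that
\[
\nu_l^*=\sum_{p=1}^{J-1}\omega_p\,l(l-1)x_p^{l-2},\qquad2\leq l\leq J.
\]
By Vandermonde's determinant, the vectors $(l(l-1)x_p^{l-2})_l$ form a basis of $\R^{J-1}$.

Choose $\xi_p>0$ with $g^*(\xi_p)=x_p$. Choose even smooth functions $h_p$ with $\frac1{2\pi}\int h_p^2=1$, supported in small disjoint neighbourhoods of the sets $\{\pm\xi_p\}$. If these neighbourhoods are small enough, then $g^*>0$ on the supports, the vectors $\nu(g^*,h_p)$ form a basis, and $\nu^*$ has positive coordinates in it.

Next, the cacti consisting of a single cycle show that, for $\mu_1=v$,
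\[
\alpha_j(\mu)=2^{j-1}(j-1)!\,P'(v)^j\mu_j+(\text{a polynomial in }\mu_2,\dots,\mu_{j-1}).
\]
Write $\vartheta=(\vartheta_3',\dots,\vartheta_J',\vartheta_3'',\dots,\vartheta_J'')$. The triangular system
\[
\mu_1=v,\qquad\mu_2=\mu_2^*,\qquad\alpha_j(\mu)=\vartheta_j'\quad(3\leq j\leq J)
\]
has a unique solution $\mu(\vartheta)$. It is continuous in $\vartheta$, and $\mu(0)=\mu^*$. Likewise, for $\Lambda>0$ and small $\vartheta$, the triangular linear system
\[
\nu_2=\Lambda\nu_2^*,\qquad\beta_j(g^{\mu(\vartheta)})+\sum_{l=2}^j\nu_l\frac{\partial\alpha_j}{\partial\mu_l}(\mu(\vartheta))=\vartheta_j''\quad(3\leq j\leq J)
\]
has a unique solution $\nu(\vartheta)$, continuous in $\vartheta$. By (\ref{e:euler}), $\nu(0)$ is the sum of $\Lambda\nu^*$ and a vector independent of $\Lambda$. Fix $\Lambda$ so large that $\nu(0)$ has positive coordinates in the basis $\nu(g^*,h_p)$.

By continuity there is $\eta>0$ such that, for $\vartheta\in\mathbb B$, the profile $g^{\mu(\vartheta)}$ is uniformly bounded below on the supports of the $h_p$, and
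\[
\nu(\vartheta)=\sum_pt_p(\vartheta)\,\nu(g^{\mu(\vartheta)},h_p)
\]
with continuous positive coefficients $t_p$. Set $h_\vartheta=\sum_p\sqrt{t_p(\vartheta)}\,h_p$. The supports being disjoint, $\nu(g^{\mu(\vartheta)},h_\vartheta)=\nu(\vartheta)$. Finally, let
\[
g_\vartheta(\xi)=g^{\mu(\vartheta)}(\xi)+2T^{-1/2}h_\vartheta(\xi)\cos(T\xi).
\]
By Lemma \ref{l:echo}, as $T\to\infty$ we have $(\alpha_3,\dots,\beta_J)(g_\vartheta)\to\vartheta$ and $\mu_1(g_\vartheta)\to v$, uniformly on $\mathbb B$. We fix a large $T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
After a preliminary filter given by (H2), we may assume that $[r_Z]_{\max(k,3)}<\infty$. Then $s_Z$ is of class $C^3$, and it is positive on some open interval $I\subset(0,\pi)$.

Apply Lemma \ref{l:bands} to the family of Lemma \ref{l:family}, and define
\[
\Phi(r)=\Big(\big((2R/L)^{j-1}A_j(r)\big)_{3\leq j\leq J},\ \big(L^{-1}(2R/L)^{j-1}B_j(r)\big)_{3\leq j\leq J}\Big).
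\]
If $\varepsilon$ is small enough, then $|\Phi(r_\vartheta)-\vartheta|\leq\eta/3$ on $\mathbb B$. The numbers $R$ and $L$ are now fixed.

Let $s_\vartheta$ be the spectral density of $r_\vartheta$. The functions $s_\vartheta/s_Z$, extended by zero outside $I\cup(-I)$, are even and nonnegative. They depend continuously on $\vartheta$ in the space of periodic $C^3$ functions. Let $u_\vartheta$ be their Fej\'er means of a common order. These are even nonnegative trigonometric polynomials. As the order tends to infinity, $u_\vartheta s_Z\to s_\vartheta$ in $C^3$, uniformly on $\mathbb B$.

The covariance $\tilde r_\vartheta$ with spectral density $u_\vartheta s_Z$ thus satisfies $[\tilde r_\vartheta-r_\vartheta]_1\to0$ uniformly. We can fix the order so that
\[
|\Phi(\tilde r_\vartheta)-\vartheta|\leq\eta/2\quad\text{and}\quad P'(\tilde r_\vartheta(0))\neq0\qquad\text{on }\mathbb B.
\]
Let $y\in\R^{2(J-2)}$ have the entry $\eta/2$ in the position of $A_J$, and zeros elsewhere. The continuous map $\vartheta\mapsto\vartheta-\Phi(\tilde r_\vartheta)+y$ sends $\mathbb B$ into itself. By Brouwer's theorem it has a fixed point $\vartheta$. For the covariance $\tilde r_\vartheta$ we then have, exactly,
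\[
A_j=0\quad(3\leq j<J),\qquad A_J>0,\qquad B_j=0\quad(3\leq j\leq J).
\]
By the Fej\'er-Riesz theorem, $u_\vartheta(\lambda)=|a(e^{\ii\lambda})|^2$ for a real polynomial $a$, which is nonzero since $A_J>0$. Hence $\tilde r_\vartheta=r_{Z^a}$. The sequence $Z^a$ satisfies (H1) and $[r_{Z^a}]_k<\infty$. Since $J=k+2$, Lemma \ref{l:edge} shows that $(f,Z^a)$ has order $k$.
\end{proof}

\subsection{Lower bounds}

\begin{theorem}\label{t:lower}
Let $f$ be an even polynomial of degree $q\geq2$, and let $v=r_Z(0)$.

\noindent 1) If $Z$ satisfies {\rm(H1)} and $[r_Z]_1<\infty$, and if $P^{(l)}(v)\geq0$ for all $l\geq1$, then $(f,Z)$ has order $1$.

\noindent 2) If $r_Z$ decays exponentially, then $(f,Z)$ has order $k$ for some integer $k\geq1$. It is the least $k\geq1$ such that either $A_{k+2}\neq0$, or $k\geq3$ and $B_k\neq0$.
\end{theorem}

Part 1) is the third cumulant obstruction of \cite{BBNP}, in the form needed here.

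\begin{proof}
1) Put $\rho=r_Z/v$. A graph in $\mathcal G_3$ is given by three multiplicities $a,b,c$ of the same parity, and
\begin{equation}\label{e:A3}
A_3=\sum_{G\in\mathcal G_3}w_G(v)\,v^{a+b+c}\,T_{abc},\qquad T_{abc}=\sum_{i,i'\in\Z}\rho(i)^a\rho(i')^b\rho(i-i')^c.
\end{equation}
For $a\geq1$, the covariance $\rho^a$ has a spectral density $\sigma_a\geq0$. If $a,b,c\geq1$, then $T_{abc}=\frac1{2\pi}\int\sigma_a\sigma_b\sigma_c\geq0$. If one multiplicity is zero, the other two are even, and again $T_{abc}\geq0$. All the weights are nonnegative, and the term $a=b=c=q/2$ is positive. Thus $A_3>0$, and Lemma \ref{l:edge} applies with $k=1$.

2) By Lemma \ref{l:edge}, it suffices to show that the coefficients $A_j$, $B_j$, $j\geq3$, are not all zero. For $q=2$ this follows from the proof of 1), applied to $\pm f$. Let $q\geq4$.

A monic polynomial of degree $q$ has modulus at least $(\sqrt D/(2q))^q$ on a subset of $[-\sqrt D,\sqrt D]$ of length at least $\sqrt D$. To see this, remove the points within distance $\sqrt D/(2q)$ of the real part of a root. Its $L^D$ norm under the standard normal law is therefore at least $c_qD^{q/2}$, for all $D\geq2$. Now $E[S_n\mid Z_0]$ is a polynomial of degree $q$ in $Z_0/\sqrt v$, with leading coefficient $f_qv^{q/2}\sum_{i=0}^{n-1}\rho(i)^q$. By Jensen's inequality,
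\begin{equation}\label{e:LD}
\|S_n\|_{L^D}\geq c_q|f_q|\,v^{q/2}D^{q/2}\sum_{i=0}^{n-1}\rho(i)^q.
\end{equation}
The last sum is at least $1$.

Suppose that $A_j=B_j=0$ for all $j\geq3$. By (\ref{e:cum}) and the exponential version of (\ref{e:growth}), there is $\varepsilon>0$ such that $|\kappa_j(S_n)|\leq(Cj)^{qj}e^{-\varepsilon n}$ for all $j\geq3$. Take $D=2\lceil n^{2/3}\rceil$. For large $n$ we have $|\kappa_j(S_n)|\leq1$ for $3\leq j\leq D$, and $\kappa_2(S_n)\leq Cn$. A set of $D$ elements has at most $D^D$ partitions, so the moment-cumulant formula gives $\|S_n\|_{L^D}\leq CD\sqrt n$. Together with (\ref{e:LD}), this yields $D\leq C\sqrt n$, which is false for large $n$.
\end{proof}

\subsection{Hermite variation}

For $f=H_q$ we have
\[
P(v)=(q-1)!!\,(v-1)^{q/2}.
\]
Theorem \ref{t:main} therefore applies for every even $q\geq4$. The scale of the filter matters. If $Z^a$ satisfies (H1) and $[r_{Z^a}]_1<\infty$ and has variance at least $1$, then its order is $1$, by Theorem \ref{t:lower}. High orders also require a long range of dependence.

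\begin{theorem}\label{t:length}
Let $q\geq4$ be even, and suppose that $r_Z(i)=0$ for $|i|\geq\ell$. Then the order $k$ of $(H_q,Z)$ satisfies
\[
k\leq C_q\,\ell^{\frac{2(q-1)}{q(q-2)}}\leq C_q\,\ell^{3/4},
\]
where $C_q$ depends only on $q$.
\end{theorem}

\begin{proof}
In this proof all constants depend only on $q$. We may assume that $k\geq5$. By Theorem \ref{t:lower}, $v<1$ and $A_j=B_j=0$ for $3\leq j\leq k-1$.

We first bound $v$ from below. We use the notation of (\ref{e:A3}), with norms taken for the measure $d\lambda/2\pi$. The function $\sigma_a$ is the $a$-fold convolution of the probability density $\sigma_1$, so $\|\sigma_a\|_3\leq\|\sigma_1\|_3$. H\"older's inequality gives $T_{abc}\leq\|\sigma_1\|_3^3=T_{111}$ when $a,b,c\geq1$. If one multiplicity is zero, then
\[
T_{abc}\leq\Big(\sum_i\rho(i)^2\Big)^2=\|\sigma_1\|_2^4\leq\|\sigma_1\|_1\|\sigma_1\|_3^3=T_{111}.
\]
Every graph of $\mathcal G_3$ other than the simple triangle has at least four edges. Hence
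\[
A_3=v^3\,T_{111}\big(8P'(0)^3+O(v)\big).
\]
Since $A_3=0$ and $P'(0)\neq0$, we get $v\geq c>0$.

Let $D$ be the largest even integer not exceeding $k-1$, and let $n=D\ell$. For $j\leq D$, $K_j(x)=0$ whenever $\Delta(x)>n$. By (\ref{e:cum}), $\kappa_j(S_n)=0$ for $3\leq j\leq D$. Thus the $D$th moment of $S_n$ is that of a Gaussian variable with the same variance. Put $\Theta=\sum_{i=0}^{\ell-1}\rho(i)^q\geq1$. By H\"older's inequality,
\[
\|S_n\|_{L^D}\leq\sqrt{D\,E[S_n^2]}\leq C\sqrt{Dn}\,\Big(\sum_{i=0}^{\ell-1}\rho(i)^2\Big)^{1/2}\leq CD\,\ell^{1-1/q}\,\Theta^{1/q}.
\]
On the other hand, (\ref{e:LD}) gives $\|S_n\|_{L^D}\geq cD^{q/2}\Theta$. Hence $D^{(q-2)/2}\leq C\ell^{(q-1)/q}$. Since $k\leq D+2$, the result follows.
\end{proof}

\subsection{Power variation, quadratic and quartic cases}

Let $Z$ satisfy (H1) and (H2), and consider the filters $a$ with $[r_{Z^a}]_1<\infty$. For the power variation $f(x)=x^q$, and for $f=H_2$, all the derivatives of $P$ are nonnegative on $(0,\infty)$. By Theorem \ref{t:lower}, each of these filters gives order $1$.

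For even quartic polynomials the two theorems give a complete alternative. Up to an affine change of $f$, we may take $f(x)=x^4+bx^2$, so that $P(v)=3v^2+bv$. If $b\geq0$, only the order $1$ occurs. If $b<0$, every integer order occurs.

\section{Applications to Ornstein-Uhlenbeck processes}

The processes in this section start at zero and are observed at integer times. The initial condition can be removed exactly, because a filter $a$ with $a(e^{-\theta})=0$ annihilates the sequence $(e^{-\theta i})_i$. Throughout, $q\geq4$ is even.

\subsection{Fractional Ornstein-Uhlenbeck process}\label{s:fou}

Let $B^H$ be a fractional Brownian motion with index $H\in(0,1)$, let $\theta>0$, and let
\[
X_0=0,\qquad dX_t=-\theta X_t\,dt+dB_t^H.
\]
Then $X_t=Z_t^\theta-e^{-\theta t}Z_0^\theta$, where $Z^\theta$ is the stationary solution. By \cite{CKM}, its covariance is
\begin{equation}\label{e:fou}
r_{Z^\theta}(t)=\int_\R e^{\ii t\xi}\psi(\xi)\,d\xi,\qquad\psi(\xi)=c_H\frac{|\xi|^{1-2H}}{\theta^2+\xi^2},
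\end{equation}
with $c_H>0$ depending only on $H$.

\begin{theorem}\label{t:fou}
For all $H\in(0,1)$, $\theta>0$ and integers $k\geq1$, there exist a filter $a$ and a constant $c>0$, depending on $H,\theta,q,k$, such that
\[
d_{TV}\left(\frac{Q_{q,n}(X^a)-E\,Q_{q,n}(X^a)}{\sqrt{\operatorname{Var}Q_{q,n}(X^a)}},\ N\right)\sim c\,n^{-k/2}.
\]
\end{theorem}

\begin{proof}
The sampled sequence $Z^\theta$ has spectral density $2\pi\sum_{p\in\Z}\psi(\lambda+2\pi p)$. On $[-\pi,\pi]$ this is at least $2\pi\min_{[\pi,3\pi]}\psi>0$, which gives (H1).

After $p$ differences, $\psi$ is replaced in (\ref{e:fou}) by $(2-2\cos\xi)^p\psi(\xi)$. Near $0$, this function is $|\xi|^{2p+1-2H}$ times a smooth function. At infinity, all its derivatives are $O(|\xi|^{-1-2H})$. It therefore has $2p$ integrable weak derivatives, and the covariance at lag $i$ is $O(|i|^{-2p})$. This gives (H2).

Let $b(z)=z-e^{-\theta}$. Then $X_i^b=(Z^\theta)_i^b$ for all $i\geq0$, and we apply Theorem \ref{t:main} to $(Z^\theta)^b$.
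\end{proof}

The filtered variation remains sensitive to the drift. When the drift is $\theta'$, it converges almost surely to $P(v_a(\theta'))$ by ergodicity, where
\[
v_a(\theta')=c_H\int_\R|a(e^{\ii\xi})|^2\frac{|\xi|^{1-2H}}{\theta'^2+\xi^2}\,d\xi.
\]
Since $v_a'<0$ and $P'(v_a(\theta))\neq0$, this limit is an invertible function of $\theta'$ near $\theta$. The two-sided normal test of the value $\theta$ is thus consistent against nearby alternatives, and its level is correct up to $O(n^{-k/2})$. We make no claim of uniformity in $\theta$.

Plain differences behave differently. For $a(z)=(z-1)^p$ with $p\geq2$, the sequence $(Z^\theta)^a$ satisfies (H1) and $[r]_1<\infty$. Its variance $\int(2-2\cos\xi)^p\psi(\xi)\,d\xi$ tends to infinity with $p$. By Theorem \ref{t:lower}, its Hermite variation has the exact rate $n^{-1/2}$ for all large $p$. This contradicts the bound stated in \cite[Section 3.5]{EV1}.

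\subsection{Ornstein-Uhlenbeck process with fractional Ornstein-Uhlenbeck noise}

Let $\theta\neq\rho$ be positive numbers, and let
\[
X_0=V_0=0,\qquad dX_t=-\theta X_t\,dt+dV_t,\qquad dV_t=-\rho V_t\,dt+dB_t^H.
\]
As in \cite[Section 4]{EV1}, $X_t$ is the sum of the stationary process $(\rho Z_t^\rho-\theta Z_t^\theta)/(\rho-\theta)$ and a random linear combination of $e^{-\theta t}$ and $e^{-\rho t}$. The stationary part has a covariance of the form (\ref{e:fou}), with
\[
\psi(\xi)=c_H\frac{|\xi|^{3-2H}}{(\theta^2+\xi^2)(\rho^2+\xi^2)}.
\]
The preceding proof applies with $b(z)=(z-e^{-\theta})(z-e^{-\rho})$. Hence Theorem \ref{t:fou} holds for this model for every $H\in(0,1)$, with $a$ and $c$ depending also on $\rho$.

\subsection{Fractional Ornstein-Uhlenbeck process of the second kind}

Let $H\in(\frac12,1)$ and $\alpha>0$, and let
\[
U_0=0,\qquad dU_t=-\alpha U_t\,dt+e^{-t}\,dB^H_{He^{t/H}}.
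\]
Then $U_t=U_t^\alpha-e^{-\alpha t}U_0^\alpha$, where $U^\alpha$ is a stationary Gaussian process with exponentially decaying covariance \cite{KS}. For this model the attainable rates can be listed completely.

\begin{theorem}
For every filter $a$ with $a(e^{-\alpha})=0$, the sequence $(U_i^a)_{i\geq0}$ is stationary, and $(H_q,U^a)$ has order $k$ for some integer $k\geq1$. Every integer $k\geq1$ occurs for some such filter.
\end{theorem}

\begin{proof}
For these filters, $U_i^a=(U^\alpha)_i^a$ for $i\geq0$. The first assertion follows from part 2) of Theorem \ref{t:lower}. The second follows from Theorem \ref{t:main}, applied to $(U^\alpha)^b$ with $b(z)=z-e^{-\alpha}$.
\end{proof}

\end{document}
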